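# Effective Alphabet Size and the Limits of Entropy Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Brautbar and Samorodnitsky use the effective alphabet size $q_{ef}(P)$ of a distribution to approximate its entropy. We ask the converse question. Given a program that samples $P$ from $n$ random bits, and a subroutine that approximates the entropy of any program we build from it, what can be learned about $q_{ef}(P)$?

With an additive approximator, every fixed entropy moment can be found to inverse-polynomial accuracy, and approximating $q_{ef}$ is SZK-complete. With a factor-$\alpha$ approximator, for any constant $\alpha<1$, an efficient black-box reduction cannot approximate $\log q_{ef}$ even within a factor $n^{1-\epsilon}$. Nor can it improve the factor $\alpha$ for the entropy itself.

The negative results come from a comparison theorem, which is our main result. If every truncated entropy of one generic source is at least that of another, then the same holds, on average and up to a negligible error, for the entropy of every efficient sampler that queries them. It follows that, relative to an oracle, constant-factor entropy approximation is not NISZK-hard, higher entropy moments cannot be certified in NISZK, and Statistical Difference from Uniform with constant thresholds is not in NISZK.

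## 1 Introduction

### 1.1 Background

**Entropy moments**

For a discrete distribution $P$, let $Y$ be the random variable $\log(1/p_a)$, where $a$ is drawn from $P$. Logarithms are binary. Brautbar and Samorodnitsky [5] work with three kinds of statistics of $Y$:
$$H_k(P)=\mathbf E\,Y^k,\qquad q_{ef}(P)=2^{H_2(P)/H(P)},\qquad \widetilde H_u(P)=\mathbf E\min(Y,u).$$
These are the *entropy moments* (with $H_1=H$), the *effective alphabet size*, and what we call the *truncated entropies*. The last is their Definition 2.5, with threshold $2^{-u}$.

**The setting**

A *source* is a function $f$ from $\{0,1\}^n$ to strings of length $\mathrm{poly}(n)$, and $P_f$ is the distribution of its value on a uniform input. A *$t$-sampler* $A$ tosses at most $t$ fair coins, makes at most $t$ adaptive queries to $f$, and outputs a string. Its computing power is otherwise unlimited. For fixed $f$, we write $H(A^f)$ for the entropy of its output.

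**Motivation**

The main algorithm of [5] turns crude estimates into better ones. It approximates $H$ and $H_2$ within large factors, deduces a bound on $q_{ef}$, and uses that bound to approximate $H$ again. The two moments are obtained there by nearly the same procedure. This suggests two questions. Can $H_2$, and hence $q_{ef}$, be obtained from an entropy approximator alone? Can a crude approximator be used to sharpen itself?

**Example 1.1:** Let $1\ll\ell\ll n$. Start with the uniform distribution on $2^\ell$ symbols, and spread a fraction $\eta\ell/n$ of its mass over new symbols of probability $2^{-n}$, where $\eta>0$ is a small constant. The entropy grows by a factor of about $1+\eta$, while $\log q_{ef}$ jumps from $\ell$ to $\Omega(n)$. We are asking whether some sampler can convert the second gap into a gap in entropy. ∎

### 1.2 Approximation of entropy

An *additive approximator*, given a sampler $A$, returns $H(A^f)\pm1$. An *$\alpha$-approximator* returns a number $\hat H$ with $\hat H\le H(A^f)\le\hat H/\alpha$, provided $H(A^f)\ge1$.

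A *reduction of cost $t$* is a randomized procedure that makes at most $t$ queries to $f$ and submits at most $t$ $t$-samplers to the approximator, adaptively. It must succeed with probability $2/3$ however the legal answers are chosen, possibly depending on the earlier interaction. For deterministic reductions this is the usual notion of a reduction to a promise problem.

The closest earlier results are the following.

1. **Samples only.** On $q$ symbols, additive approximation takes $\Theta(q/\log q)$ samples [14], and factor-$\alpha$ approximation takes $q^{\alpha\pm o(1)}$ [2, 15].

2. **Entropy of circuits.** *Entropy Approximation* (EA) asks whether $H(A)\ge v+1$ or $H(A)\le v-1$. It is complete for non-interactive statistical zero knowledge, NISZK [6]. *Entropy Difference* (ED) asks whether $H(A)-H(B)$ is at least $1$ or at most $-1$. It is complete for SZK [7]. Both results hold relative to every oracle. Min-entropy is treated in [16].

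3. **Other statistics of $Y$.** Haitner, Mahmoody and Xiao [8] verify the distribution of $Y$ by an Arthur–Merlin protocol. This places the approximation of $H_k$ and $q_{ef}$ in AM ∩ coAM. We know of no better earlier bound.

4. **Black-box limitations.** Lovett and Zhang [11] show that an efficient sampler cannot reverse entropy, which separates NISZK from SZK relative to an oracle (see also [4]). Pietrzak, Rosen and Segev [13] show that the relative lossiness of lossy functions cannot be significantly amplified. Their constructions must preserve injectivity, and the quantity measured is image size. Theorem 1.3(1) below is a counterpart for Shannon entropy, arbitrary samplers and adaptive reductions.

### 1.3 Our results

For additive approximators the first question has a positive answer.

**Theorem 1.2:** *Fix an integer $k\ge1$. In time $\mathrm{poly}(n/\epsilon)$ one can construct oracle circuits $A,B$ and an integer $D\ge1/\epsilon$ such that, for every source $f$,*
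$$\Big|H_k(P_f)-\frac{H(A^f)-H(B^f)}{D}\Big|\le\epsilon .$$
*Moreover, the following problem is SZK-complete: given an integer $v$ and a circuit of entropy at least $1$, decide whether $q_{ef}\ge2^{v+1}$ or $q_{ef}\le2^v$.*

For multiplicative approximators both questions have negative answers.

**Theorem 1.3:** *Fix $0<\alpha<\alpha'\le1$, $0<\epsilon<1$ and $k\ge2$. There is $c>0$ such that, for large $n$, no reduction of cost $2^{n^c}$ with an $\alpha$-approximator performs any of the following tasks for all $f:\{0,1\}^n\to\{0,1\}^n$ with $H(P_f)\ge1$.*

1. *Approximate $H(P_f)$ within a factor $1/\alpha'$.*
2. *Approximate $\log q_{ef}(P_f)$ within a factor $n^{1-\epsilon}$.*
3. *Approximate $H_k(P_f)$ within a factor $n^{k-1-\epsilon}$.*

The exponents are best possible, since $1\le\log q_{ef}\le n$ and $H\le H_k\le n^{k-1}H$.

Next we show that the subtraction in Theorem 1.2 cannot be avoided. A *many-one reduction to EA of cost $t$* makes at most $t$ queries and outputs a $t$-sampler $A$ and a number $v$. With probability $2/3$, it must have $H(A^f)\ge v+1$ on yes-instances and $H(A^f)\le v-1$ on no-instances.

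**Theorem 1.4:** *Fix $0<\epsilon<1$ and $k\ge2$. For some $c>0$ and all large $n$, neither of the following problems has a many-one reduction to EA of cost $2^{n^c}$.*

1. *Given $f$ and $w\ge1$. Yes: $H_k(P_f)\ge n^{k-1-\epsilon}w$. No: $H_k(P_f)\le w$.*
2. *Given $f:\{0,1\}^n\to\{0,1\}^m$, where $m=n/2$ is a power of two. Yes: $P_f$ is within statistical distance $13(\log m)/m$ of uniform. No: the image of $f$ has density at most $1/m$.*

The threshold in the second problem is tight up to its constant. With $1/2$ in place of $13$, the entropy is at least $m-\frac12\log m-1$ on yes-instances and at most $m-\log m$ on no-instances.

**Corollary 1.5:** *There is an oracle relative to which the problems of Theorem 1.4 are not in NISZK, and factor-$\alpha$ entropy approximation is not NISZK-hard under deterministic polynomial-time Turing reductions for any constant $\alpha<1$.*

In particular, consider Statistical Difference from Uniform, which is NISZK-complete with thresholds $1/m$ and $1-1/m$ [6]. With any constant thresholds in $(0,1)$, it lies outside NISZK relative to this oracle.

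The lower bounds follow from Theorem 3.3. Informally, it says that a generic source yields at least as much entropy as another under *every* efficient sampler exactly when its truncated entropies are at least as large. It also says that rescaling $Y$ changes the entropy of a sampler by essentially no more than the same factor.

**Methods.** We interpolate between two random sources one symbol at a time. To first order, the effect of a new symbol on any sampler is a sum of smoothed truncated entropies. These turn out to be submodular, and so the effect is concave in the value of $Y$ at the new symbol.

Several auxiliary devices are borrowed. Our random sources are a discrete form of Matheron's dead leaves model [12]. Controlling an interpolation by the overlap of two conditionally independent runs is a standard idea from spin glass theory. Learning the likely queries of a sampler goes back to [9, 1]. Entropies of skewed mixtures were used to compute another functional in [3].

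### 1.4 Discussion

In [5], truncated entropy is a step in the analysis of an estimator. Here it determines how sources compare under all efficient processing. The familiar operations suggest why. Concatenating samples adds values of $Y$, hashing truncates them, and feeding one sample into another takes their minimum. All three operations are increasing and concave, whereas $Y^2$ is convex.

Our lower bounds apply to reductions that use the source as a black box. Some such restriction is needed for unconditional results, since the problems above are easy for circuits if P = NP. We do not determine how fast $\alpha$ must tend to $1$ before a multiplicative approximator becomes as strong as an additive one.

## 2 Additive approximation and entropy moments

Write $\psi(p)=p\log(1/p)$, with $\psi(0)=0$.

**Definition 2.1:** For $\tau\ge0$ and a nonnegative vector $p$, the *smoothed truncated entropy* is
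$$S_\tau(p)=\sum_a\big(\psi(\tau+p_a)-\psi(\tau)\big)=-\sum_a p_a\Big(\log e+\int_0^1\log(\tau+sp_a)\,ds\Big).\tag{1}$$
∎

Since $s\max(\tau,p_a)\le\tau+sp_a\le2\max(\tau,p_a)$, every distribution satisfies $\widetilde H_u-3\le S_{2^{-u}}\le\widetilde H_u$.

**Proposition 2.2:** *Let $0<\delta\le1$ and $0<\tau\le1/\delta$. There are a one-query circuit $A$ of size $\mathrm{poly}(n,\log\frac1\delta,|\log\tau|)$ and explicit numbers $\lambda\ge\delta/3$ and $C$ such that, for all $f$,*
$$H(A^f)=C+\lambda\big(S_\tau(P_f)\pm2\delta\big).$$

**Proof:** Let $M$ be the least power of two with $M\ge1/(\tau\delta)$, and let $\lambda=1/(1+\tau M)$. The circuit outputs a pairwise independent hash function $h$ with $M$ values. It then outputs the hash of a sample from $P_f$ with probability $\lambda$, and a uniform value otherwise.

Let $P_h$ be the distribution of the hashed sample. Given $h$, the second output has probabilities $\lambda(P_h(z)+\tau)$, so its entropy is
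$$\lambda S_\tau(P_h)+\lambda M\psi(\tau)+\log(1/\lambda).$$
The large parenthesis on the right of (1) is $1/\tau$-Lipschitz in $p_a$. Also, $P_h(h(a))-p_a$ is nonnegative and has mean at most $1/M$. Hence $|\mathbf E_hS_\tau(P_h)-S_\tau(P_f)|\le\delta$. Rounding the mixing probability to polynomially many bits changes the entropy by less than $\lambda\delta$. ∎

**Proof of Theorem 1.2**

Let $\phi(x)=\int_0^1\log(1+s2^x)\,ds$. Its derivative increases from $0$ to $1$, with $\phi'(x)\le2^x$ and $1-\phi'(x)=2^{-x}\ln(1+2^x)$. Thus $\phi'$ is the distribution function of a random variable $V$ with exponential tails, and $\phi(x)=\mathbf E(x-V)_+$. Taking $V$ independent of $Y$, formula (1) gives
$$\mathbf E\,(u-Y-V)_+=u-\log e-S_{2^{-u}}(P_f).\tag{2}$$

There is a polynomial $Q$ of degree $k$ with $\mathbf E\,Q(y+V)=y^k$ for all $y$. Its coefficients solve a triangular system in the moments of $V$, which can be computed by numerical integration. So $H_k=\mathbf E\,Q(Y+V)$.

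Interpolate $Q$ linearly on a grid of mesh $\eta$ in $[-R,n+R]$, and continue it by constants outside. Since $0\le Y\le n$, suitable $R=O(\log(n/\epsilon))$ and $\eta=1/\mathrm{poly}(n/\epsilon)$ change the expectation by at most $\epsilon/4$. The interpolant is a constant plus a linear combination of the functions $x\mapsto(u-x)_+$, with $u$ in the grid and polynomially bounded coefficients.

Apply (2) and Proposition 2.2 with a small enough inverse-polynomial $\delta$. This expresses $H_k$, within $\epsilon/2$, as an affine combination of polynomially many entropies with polynomially bounded coefficients. Round these coefficients to multiples of $1/D$, for a large polynomial $D$. Let $A$ concatenate the corresponding numbers of independent copies of the circuits with positive coefficients, and let $B$ do the same for the negative ones. Fair coins supply the constant term. This proves the first claim.

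For membership in SZK we may assume $0\le v\le n$. The quantity $H_2-(v+\frac12)H$ is at least $\frac12$ on yes-instances and at most $-\frac12$ on no-instances. The same construction reduces the question of its sign to ED.

For hardness, take an instance $C_0,C_1$ of ED with at most $m$ input bits each. By taking two copies we may assume $|H(C_0)-H(C_1)|\ge2$. A new circuit outputs a fair bit, followed by

- a sample of $C_0$ and $12N-1$ uniform bits, if the bit is $0$;
- seven samples of $C_1$ and $4N-1$ uniform bits, if the bit is $1$.

In the two cases $Y=12N+Y_0$ and $Y=4N+Y_1$, where $\mathbf EY_0=H(C_0)$, $\mathbf EY_1=7H(C_1)$ and $0\le Y_i\le7m$. Expanding,
$$\log q_{ef}-10N=\frac{14N\big(H(C_0)-H(C_1)\big)+\mathbf EY_0^2+\mathbf EY_1^2}{16N+\mathbf EY_0+\mathbf EY_1}.$$
When $N$ is a large constant times $m^2$, this is at least $1$ on yes-instances and at most $-1$ on no-instances. ∎

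## 3 Truncated entropy and the comparison of sources

From now on $n$ is large, $n^{\kappa}\le\ell\le n$ for a fixed $\kappa>0$, and $4\le t\le2^{\ell^{0.1}}$. A *spectrum* is a probability distribution $\mu$ on the integers $\ell,\dots,n$, which we call *levels*. Put $\widetilde H_u(\mu)=\sum_j\mu(j)\min(j,u)$.

**Definition 3.1:** The *generic source* $f\sim\mathcal D_\mu$ is built as follows, with all choices independent. For each level $j$, create a Poisson number of *leaves*, with mean $\lambda_j=n2^j\mu(j)$. A leaf of level $j$ has a uniform time in $[0,n]$ and a uniform label in $\{0,1\}^n$, and it covers each input with probability $2^{-j}$.

The *class* of a leaf consists of the inputs for which it is the earliest covering leaf. These inputs inherit its level, and $f$ maps them to its label. Uncovered inputs are mapped to $0^n$. ∎

**Proposition 3.2:** *With probability $1-n^{-\omega(1)}$ over $f\sim\mathcal D_\mu$, the fraction of inputs of each level $j$ is $\mu(j)\pm n^{-\omega(1)}$, and $Y$ is within $\log^2n$ of the level on all but an $n^{-\omega(1)}$ fraction of inputs. In particular, for fixed $k$,*
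$$H_k(P_f)=(1+o(1))\sum_j\mu(j)j^k.$$

The proof is in Section 5.3. For a $t$-sampler $A$, write $h_A(\mu)=\mathbf E_{f\sim\mathcal D_\mu}H(A^f)$.

**Theorem 3.3:** *Let $\mu,\nu$ be spectra and let $A$ be a $t$-sampler.*

1. *If $\widetilde H_u(\nu)\ge\widetilde H_u(\mu)$ for all $u\ge0$, then*
$$h_A(\nu)\ge h_A(\mu)-38nt^32^{-\ell}.$$
2. *Fix $0<\beta<\alpha\le1$. If $\widetilde H_{\alpha u}(\nu)\ge\alpha\widetilde H_u(\mu)$ for all $u\ge0$, then*
$$h_A(\nu)\ge\beta\,h_A(\mu)-2^{-\ell^{0.2}}.$$

**Remark 3.4:** The hypothesis of the first claim is necessary up to $O(\log^2n)$. Indeed, Proposition 2.2 with $\delta=1$ and Proposition 3.2 give, for each $0\le u\le n$, a one-query sampler with $h_A(\mu)=C+\lambda(\widetilde H_u(\mu)\pm O(\log^2n))$ and $\lambda\ge1/3$. ∎

The proof has two ingredients. The first describes the effect of adding a single symbol to an arbitrary source.

Two runs of a sampler are *coupled* if the first uses fair coins and the second uses fair coins conditioned on producing the same output. Fix a source $g$, a set $\mathcal X$ of inputs and a label $y$. For $T\subseteq\mathcal X$, let $g_T$ be $g$ with its values on $T$ replaced by $y$. Let $T$ contain each point of $\mathcal X$ independently with probability $2^{-j}$, and set
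$$\gamma(j)=2^j\,\mathbf E\big[H(A^{g_T})-H(A^g)\big],$$
$$\chi(j)=2^j\Pr\big[\text{two coupled runs of }A^{g_T}\text{ together query at least two distinct points of }T\big].$$

**Proposition 3.5:** *There is a nondecreasing concave sequence $\Gamma(0),\Gamma(1),\dots$, with increments at most $t$, such that $|\gamma(j)-\Gamma(j)|\le19t^32^{-j}$. For all integers $b,d\ge1$,*
$$\Gamma(j+d)-\Gamma(j)\le(d+b+2)\big(\chi(j)+4t^22^{-j}\big)+t2^{-b}.$$

Now take $g\sim\mathcal D_\mu$, take $y$ uniform, and let $\mathcal X$ be the set of inputs not covered before a uniformly random time in $[0,n]$. Passing from $g$ to $g_T$ is then exactly the effect of adding one leaf of level $j$. Put $\gamma_\mu(j)=n\,\mathbf E\gamma(j)$ and $\chi_\mu(j)=n\,\mathbf E\chi(j)$.

The second ingredient says that collisions between coupled runs must be paid for in entropy.

**Proposition 3.6:** *For $1\le b\le\ell$,*
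$$\sum_j\mu(j)(j-b)\chi_\mu(j)\le h_A(\mu)+6t^22^{-b}.$$

Both propositions are proved in the Appendix.

We also use three standard facts about Poisson processes [10]. If $F$ is a bounded function of the leaves, and $F^{+j}$ is its value after adding an independent leaf of level $j$, then
$$\frac{\partial\,\mathbf EF}{\partial\lambda_j}=\mathbf E[F^{+j}-F],\qquad \mathrm{Var}\,F\le\sum_j\lambda_j\,\mathbf E(F^{+j}-F)^2.\tag{3}$$
The third is Mecke's formula. Consider a nonnegative function of a leaf and the whole configuration. Its expected sum over the leaves of level $j$ equals $\lambda_j$ times its expected value at an added leaf of level $j$, in the enlarged configuration.

**Proof of Theorem 3.3**

By (3), along any smooth path of spectra $\mu_\theta$,
$$\frac{d}{d\theta}h_A(\mu_\theta)=\sum_j\frac{d\mu_\theta(j)}{d\theta}\,\gamma_{\mu_\theta}(j).\tag{4}$$

*The first claim.* Take $\mu_\theta=(1-\theta)\mu+\theta\nu$. By Proposition 3.5, on the levels $\ell,\dots,n$ the sequence $\gamma_{\mu_\theta}$ is within $19nt^32^{-\ell}$ of a nondecreasing concave sequence. Such a sequence is a constant plus a nonnegative combination of the sequences $j\mapsto\min(j,u)$. By hypothesis, its sum against $\nu-\mu$ is nonnegative. So (4) is at least $-38nt^32^{-\ell}$, and the claim follows by integration.

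The bound on the increments of $\Gamma$ also shows that $h_A$ is $\mathrm{poly}(n,t)$-Lipschitz in the $\ell_1$ distance between spectra.

*The second claim.* Set $b=\lceil\ell^{0.3}\rceil$ and $d=\lceil\ell^{0.6}\rceil$. Let $J_\theta$ be the continuous-time Markov chain with $J_0\sim\nu$ that jumps from $j$ to $\min(j+d,n)$ at rate $(j-b)/d$. Let $\mu_\theta$ be its law. By (4) and the two propositions,
$$\begin{aligned}\frac{d}{d\theta}h_A(\mu_\theta)&\le\sum_j\mu_\theta(j)\,\frac{j-b}{d}\,(d+b+2)\,\chi_{\mu_\theta}(j)+\mathrm{poly}(n,t)2^{-b}\\&\le(1+o(1))\,h_A(\mu_\theta)+\mathrm{poly}(n,t)2^{-b}.\end{aligned}$$
Fix $\Theta$ strictly between $\ln(1/\alpha)$ and $\ln(1/\beta)$. Integrating,
$$\beta\,h_A(\mu_\Theta)\le h_A(\nu)+\mathrm{poly}(n,t)2^{-b}.\tag{5}$$

Given $J_0=j$, the time needed to reach or pass $\min(j/\alpha,n)$ is a sum of independent exponential variables. Each has mean at most $2d/\ell$, and the means add up to at most
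$$\frac d{j-b}+\ln\frac{j/\alpha-b}{j-b}=\ln\frac1\alpha+o(1).$$
By the Chernoff bound, this time exceeds $\Theta$ with probability $e^{-\Omega(\ell/d)}$.

Replace $J_\Theta$ by $n$ on that event, and call the resulting law $\mu'$. For $u\le n$,
$$\widetilde H_u(\mu')\ge\mathbf E\min(J_0/\alpha,u)=\widetilde H_{\alpha u}(\nu)/\alpha\ge\widetilde H_u(\mu),$$
and larger $u$ give the same values as $u=n$. The first claim and the Lipschitz bound therefore give
$$h_A(\mu)\le h_A(\mu_\Theta)+\mathrm{poly}(n,t)\,e^{-\Omega(\ell^{0.4})}.$$
Combine this with (5), using $t\le2^{\ell^{0.1}}$. ∎

## 4 Limits of entropy approximators

Theorem 3.3 concerns averages, while a reduction sees one source and chooses its samplers adaptively. The next proposition bridges this gap. For a list $\rho$ of queries and answers, let $A_\rho$ be the $t$-sampler that behaves like $A$, except that it looks up an input in $\rho$ instead of querying it whenever it can.

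**Proposition 4.1:** *Suppose a randomized procedure queries $f\sim\mathcal D_\mu$, chooses a $t$-sampler $A$, and then runs $A^f$ on fresh coins $K$ times. Let $\rho$ list all its queries and answers, and let $L\ge t$ bound their number.*

1. *Its view is within statistical distance $2L^22^{-\ell}$ of its view on a uniformly random function.*
2. *$\mathbf E\,|H(A^f)-h_{A_\rho}(\mu)|\le\mathrm{poly}(n,t)\big(K^{-1/2}+L2^{-\ell/2}\big)$.*

The proof is in Section 5.4. We take $K$ to be a large fixed power of $nt$, and $L=t+Kt^2$. The first bound is then $o(1)$ and the second is at most $1/(nt)$. Below, $\delta_j$ denotes the spectrum concentrated on level $j$.

**Proof of Theorem 1.3**

Fix $\alpha<\beta<\alpha_1<\alpha'$. Let $\mu_0=\delta_\ell$, and let $\mu_1$ be any spectrum with mean at most $\ell/\alpha_1$. Clearly $\widetilde H_u(\mu_1)\ge\widetilde H_u(\mu_0)$. By Jensen's inequality,
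$$\alpha_1\widetilde H_u(\mu_1)\le\min(\ell,\alpha_1u)=\widetilde H_{\alpha_1u}(\mu_0).$$
So Theorem 3.3 gives, uniformly over $t$-samplers,
$$\beta h_A(\mu_1)-o(1)\le h_A(\mu_0)\le h_A(\mu_1)+o(1).\tag{6}$$

Simulate the approximator as follows. On a call $A$, run $A^f$ on fresh coins $K$ times. Let $\rho$ list all queries to $f$ made so far, with their answers. Reply $\frac{\alpha+\beta}2h$, where $h=h_{A_\rho}(\mu_1)$.

Suppose $f$ is drawn from either $\mathcal D_{\mu_0}$ or $\mathcal D_{\mu_1}$. By Proposition 4.1(2), Markov's inequality and (6), with probability $1-o(1)$ every call satisfies
$$\beta h-o(1)\le H(A^f)\le h+o(1).$$
If $H(A^f)\ge1$, the reply then lies between $\alpha H(A^f)$ and $H(A^f)$.

Hence, with probability $1-o(1)$, the simulation agrees with a legal approximator: the one that gives the simulated reply when it is legal, and the true entropy otherwise. But the simulation makes only $L$ queries. By Proposition 4.1(1), the outputs of the reduction under $\mathcal D_{\mu_0}$ and $\mathcal D_{\mu_1}$ are at statistical distance $o(1)$.

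It remains to choose spectra for which the correct answers lie in disjoint ranges. We use Proposition 3.2.

- For the first task, take $\ell=\lceil\alpha_1n\rceil$ and $\mu_1=\delta_n$. The entropies have ratio $\alpha_1+o(1)<\alpha'$.
- For the other two, take $\ell=\lceil n^{\epsilon/(2k)}\rceil$ and $\mu_1=(1-\theta)\delta_\ell+\theta\delta_n$, with $\theta=(1/\alpha_1-1)\ell/n$. Under $\mu_0$ we have $\log q_{ef}=O(\ell)$ and $H_k=O(\ell^k)$. Under $\mu_1$ we have $\log q_{ef}=\Omega(n)$ and $H_k=\Omega(\ell n^{k-1})$.

In each case the reduction cannot succeed with probability $2/3-o(1)$ under both distributions. ∎

**Proof of Theorem 1.4**

Suppose that $\mathcal D_\mu$ gives yes-instances and $\mathcal D_\nu$ gives no-instances, each with probability $1-o(1)$. Suppose also that $\nu=\delta_j$, where $j$ is at least the mean of $\mu$. By Jensen's inequality, Theorem 3.3(1) applies.

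Run the reduction to obtain $(A,v)$, run $A^f$ on fresh coins $K$ times, and accept if $h_{A_\rho}(\nu)\ge v$. By Proposition 4.1(2), this test accepts with probability at most $1/3+o(1)$ under $\mathcal D_\nu$. Since $h_{A_\rho}(\nu)\ge h_{A_\rho}(\mu)-o(1)$, it accepts with probability at least $2/3-o(1)$ under $\mathcal D_\mu$. This contradicts Proposition 4.1(1). So it suffices to exhibit such spectra.

For the first problem, take $\ell=\lceil n^{\epsilon/(2k)}\rceil$, $w=(3\ell)^k$, and
$$\mu=(1-\ell/n)\delta_\ell+(\ell/n)\delta_n,\qquad\nu=\delta_{2\ell}.$$
Proposition 3.2 gives the required moments.

For the second problem, keep only the first $m$ bits of each label. Put $\Delta=3\log m$, $\theta=4\Delta/m$, and
$$\mu=(1-\theta)\delta_{m+\Delta}+\theta\delta_{m/2},\qquad\nu=\delta_{m-\Delta}.$$
The mean of $\mu$ is at most $m-\Delta$. Under $\nu$ the expected number of leaves is $2^{m+1}/m^2$, so the image has density at most $1/m$ with probability $1-o(1)$.

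Under $\mu$, let $p_1,p_2,\dots$ be the measures of the classes of level $m+\Delta$. The probability that two uniform inputs lie in the same such class is $\mathbf E\sum p_i^2\le2^{-n}+2^{-m-\Delta}$. The labels are independent and uniform. By Cauchy–Schwarz, the measure these classes induce on $\{0,1\}^m$ is within expected $\ell_1$ distance
$$\Big(2^m\,\mathbf E\sum p_i^2\Big)^{1/2}=O(m^{-3/2})$$
of the uniform measure of the same total mass. With probability $1-o(1)$ the remaining inputs have measure $\theta+o(1/m)$. So $P_f$ is within $13(\log m)/m$ of uniform with probability $1-o(1)$. ∎

**Proof of Corollary 1.5**

EA is NISZK-complete relative to every oracle, and the two distributions used for Theorem 1.3(1) are distinguished by one instance of EA. So it suffices to defeat countably many polynomial-time reductions, for integer $k$ and rational $\alpha$ and $\epsilon$.

For each reduction in turn, choose a large $n$ beyond all lengths fixed so far. Fix the oracle at all other lengths up to the running time. This fixed part can be absorbed into the reduction and its samplers, whose computing power is unlimited. The two preceding proofs then supply a function at length $n$ on which the reduction fails. ∎

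## 5 Appendix

### 5.1 Proof of Proposition 3.5

We need three elementary lemmas, whose proofs are deferred to the end of this subsection. The first applies because every probability arising from a $t$-sampler is a multiple of $2^{-t}$.

**Lemma 5.1:** *On the multiples of $2^{-t}$ in $[0,t+1]$, the function $\psi$ is $t$-Lipschitz. If $a,b,v$ are such numbers, with $v>0$ and $a+b\le v$, then*
$$|\psi(v)-\psi(v-a)-\psi(v-b)+\psi(v-a-b)|\le8t\,ab/v .$$

**Lemma 5.2:** *For every $\tau\ge0$ and every nonnegative $2\times2$ table,*
$$S_\tau(\text{entries})+S_\tau(\text{total})\le S_\tau(\text{row sums})+S_\tau(\text{column sums}).$$

**Lemma 5.3:** *Split a mass $p>0$ into nonnegative parts $p_1,\dots,p_{2^d}$. The resulting increase in $S_\tau$ lies between $0$ and $dp$. For every $b\ge1$ it is also at most*
$$(d+b+2)\frac{\sum_{i\ne i'}p_ip_{i'}}{\tau+p}+2^{-b}p .$$

**Notation.** Put $w=2^{-j}$ and $W(z)=\Pr[A^g=z]$. For $x\in\mathcal X$ define
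$$c_x(z)=\Pr[A^g\text{ queries }x\text{ and outputs }z],\qquad a_x(z)=\Pr[A^{g_{\{x\}}}\text{ queries }x\text{ and outputs }z].$$
Whether $x$ is queried does not depend on the value at $x$. So $a_x$ and $c_x$ have the same total mass $\pi_x$, and
$$\sum_x\pi_x\le t,\qquad\sum_xc_x(z)\le tW(z).\tag{7}$$
Write $a_T=\sum_{x\in T}a_x$. We usually omit the argument $z$.

For $x\in T$, let $c'_x(z)$ be the probability that $A^g$ outputs $z$ and that $x$ is the first point of $T$ it queries. Define $a'_x(z)$ in the same way for $A^{g_T}$. The output distribution of $A^{g_T}$ is exactly
$$W-\sum_{x\in T}c'_x+\sum_{x\in T}a'_x.\tag{8}$$

A sequence of coins contributes differently to $a_x$ and $a'_x$ only if its run on $g_{\{x\}}$ queries both $x$ and another point of $T$. Similarly $c'_x\le c_x$, and the difference comes from runs on $g$ that query $x$ and another point of $T$. Given the coins and that $x\in T$, a second point is hit with probability at most $tw$. Hence
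$$\mathbf E\sum_{x\in T}\|a_x-a'_x\|_1\le2t^2w^2,\qquad\mathbf E\sum_{x\in T}\|c_x-c'_x\|_1\le t^2w^2.\tag{9}$$

**The approximation.** By Lemma 5.1 and (9), replacing each $a'_x$ by $a_x$ in (8) changes the expected sum of $\psi$ over $z$ by at most $2t^3w^2$.

Next, order the inputs and subtract the terms $c'_x$ one at a time:
$$\psi\Big(W+a_T-\sum_{x\in T}c'_x\Big)=\psi(W+a_T)+\sum_{x\in T}\big[\psi(v_x-c'_x)-\psi(v_x)\big],$$
where $v_x=W+a_T-\sum_{x'\in T,\,x'<x}c'_{x'}$.

In each bracket replace $v_x$ by $W+a_x$. Both numbers are at least $c'_x$, and the larger is at least $W$. They differ by at most $\sum_{x'\in T\setminus\{x\}}(a_{x'}+c_{x'})$. Brackets with $W=0$ vanish. By Lemma 5.1 and (7), the expected total change is at most
$$8tw^2\sum_{z:\,W(z)>0}\frac{\sum_xc_x}{W}\sum_{x'}(a_{x'}+c_{x'})\le16t^3w^2.$$

Finally replace $c'_x$ by $c_x$, at a further cost of $t^3w^2$. The bracket for $x$ no longer depends on $T$. So the expected sum of the brackets, over $x\in T$ and $z$, equals $wC$ for a constant $C$ independent of $j$.

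We have shown that $|\gamma(j)-\Gamma(j)|\le19t^3w$, where
$$\Gamma(j)=C+2^j\,\mathbf E\sum_z\big[\psi(W+a_T)-\psi(W)\big].$$

**Concavity.** Give each point of $\mathcal X$ an independent sequence of fair bits. The first $j$ bits partition $\mathcal X$ into $2^j$ cells, each distributed as $T$. Let $p^{(j)}(z)$ be the vector of masses of these cells under the measure $x\mapsto a_x(z)$. Then
$$\Gamma(j)=C+\sum_z\mathbf E\,S_{W(z)}\big(p^{(j)}(z)\big).$$
By Lemma 5.3 and (7), the increments of $\Gamma$ lie in $[0,t]$.

Inside each cell, bits $j+1$ and $j+2$ define a $2\times2$ table. Its row sums and column sums have the same distribution. Lemma 5.2 therefore gives $\Gamma(j+2)+\Gamma(j)\le2\Gamma(j+1)$.

**The bound in terms of $\chi$.** Apply Lemma 5.3 in each cell to get
$$\Gamma(j+d)-\Gamma(j)\le(d+b+2)\,2^j\,\mathbf E\sum_z\frac{\sum_{x\ne x'\in T}a_xa_{x'}}{W+a_T}+t2^{-b}.$$
The partial derivatives of this fraction in the variables $a_x$ lie in $[-1,2]$. By (9), replacing every $a_x$ by $a'_x$ changes the expectation by at most $4t^2w^2$.

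The new denominator is at least the output probability (8). With (8) as the denominator, the sum over $z$ is the probability that two coupled runs of $A^{g_T}$ first enter $T$ at different points. Its expectation is at most $2^{-j}\chi(j)$. This proves the proposition. ∎

**Proof (of Lemma 5.1):** By concavity, slopes between the given points lie between $\psi'(t+1)=-\log(e(t+1))\ge-t$ and $\psi(2^{-t})/2^{-t}=t$.

If $a+b\le v/2$, the second claim follows from $|\psi''|\le2(\log e)/v$ on $[v/2,v]$. Otherwise $\max(a,b)\ge v/4$, and the first claim bounds the expression by $2t\min(a,b)\le8t\,ab/v$. ∎

**Proof (of Lemma 5.2):** Let the table have entries $p_{ij}$, row sums $r_i$, column sums $c_j$ and total $p>0$. By (1), taking $\sigma=\tau/s$, it suffices to prove that for every $\sigma\ge0$,
$$\sum_{i,j}p_{ij}\ln\frac{(\sigma+r_i)(\sigma+c_j)}{(\sigma+p_{ij})(\sigma+p)}\le0 .$$
Put $v=\sigma+p_{00}$. The numerator for $(i,j)=(0,0)$ is
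$$(v+p_{01})(v+p_{10})=v(\sigma+p)+p_{01}p_{10}-vp_{11}.$$
Using $\ln x\le x-1$ and $p_{00}\le v$, the $(0,0)$ term of the sum is at most
$$\frac{p_{01}p_{10}-p_{00}p_{11}}{\sigma+p}.$$
This also holds if $p_{00}=0$, when the term is zero. By symmetry, the $(1,1)$ term has the same upper bound, and the other two terms are bounded by its negative. The four bounds add up to zero. ∎

**Proof (of Lemma 5.3):** Discard parts of mass zero. By (1), the increase is
$$\sum_ip_i\int_0^1\log\frac{\tau+sp}{\tau+sp_i}\,ds .$$
The integrand is nonnegative and at most $G_i=\log\frac{\tau+p}{\tau+p_i}$, and $G_i\le\log(p/p_i)$. This gives the first claim.

Put $\epsilon_i=(p-p_i)/(\tau+p)$, so that $G_i=\log\frac1{1-\epsilon_i}$. Then $(1-\epsilon_i)G_i\le2\epsilon_i$, that is, $G_i\le\epsilon_i(2+G_i)$. Since $\log x\le x$, we also have $G_i\le d+b+2^{-d-b}p/p_i$. Therefore
$$\sum_ip_iG_i\le(d+b+2)\sum_ip_i\epsilon_i+2^{-b}p,$$
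which is the second claim. ∎

### 5.2 Proof of Proposition 3.6

Consider two runs of $A^f$, where $f\sim\mathcal D_\mu$. Let $G$ be the sum of $(\text{level}-b)$ over all leaves whose class contains at least two distinct queried inputs. By Mecke's formula, the left side of the proposition is the expectation of $G$ for coupled runs.

First suppose instead that the runs use independent coins. Condition on the levels, times and labels of all leaves. The inputs then choose their classes independently, and an input joins a given leaf of level $j$ with probability at most $2^{-j}$.

Reveal the classes of the at most $2t$ distinct queried inputs in order. If a new input joins a previously seen class of level $j$, then $2^G$ is multiplied by at most $2^{j-b}$. Otherwise it is unchanged. So each step multiplies the expectation by at most $1+2t2^{-b}$, and
$$\mathbf E_{\rm independent}\,2^G\le\exp(4t^22^{-b}).$$

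Let $Q_f$ be the output distribution of $A^f$, and let $Z,Z'$ be the two outputs. The coupled runs have density $\mathbf 1[Z=Z']/Q_f(Z)$ with respect to the independent runs. Hence
$$\mathbf E_{\rm coupled}\big[2^GQ_f(Z)\big]\le\exp(4t^22^{-b}).$$
Jensen's inequality gives $\mathbf E_{\rm coupled}\,G-h_A(\mu)\le6t^22^{-b}$. ∎

### 5.3 Proof of Proposition 3.2

The leaves of level $j$ that cover a fixed input arrive in time at rate $\mu(j)$. So the input is covered with probability $1-e^{-n}$, and its level $J$ then has law $\mu$.

Adding a leaf of level $j$ changes the fraction of inputs of any given level by at most the fraction that the leaf covers. This has second moment at most $2\cdot4^{-j}$. By (3), each fraction has variance at most $2n2^{-\ell}$. Chebyshev's inequality gives the first assertion.

Now take a uniform input, and restrict expectations to the event that it is covered. Given $J$, a second uniform input is in the same class with probability at most $2^{-n}+2^{-J}$. Otherwise it has the same label with probability $2^{-n}$. Hence $\mathbf E\,2^{J-Y}\le3$.

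In the other direction, $2^{-Y}$ is at least the measure of the class of the input. Summing over classes,
$$\mathbf E\,2^{Y-J}\le\sum_j\lambda_j2^{-j}=n.$$
Thus $|Y-J|>\log^2n$ has probability $n^{-\omega(1)}$, and Markov's inequality over $f$ gives the second assertion. The moment estimate follows from $0\le Y\le n$ and $\ell\ge n^\kappa$. ∎

### 5.4 Proof of Proposition 4.1

Call a set of inputs *scattered* if its members are covered and lie in distinct classes. Two fixed inputs share a class with probability at most $2^{-\ell}$. So a fixed set of at most $L$ inputs fails to be scattered with probability at most $L^22^{-\ell}+Le^{-n}\le2L^22^{-\ell}$.

Given the classes, a procedure sees independent uniform answers for as long as its queries are scattered. We may therefore couple it with a run on a uniformly random function independent of the classes. The two agree unless the queries of the latter run fail to be scattered. This proves the first claim.

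The same observation gives another way to generate $(f,A,\rho)$. Obtain $(A,\rho)$ from a run on a uniformly random function, and draw $f'\sim\mathcal D_\mu$ independently. If the inputs in $\rho$ are scattered in $f'$, form $f$ by relabelling their classes as $\rho$ prescribes. This agrees with the real experiment outside an event of probability $2L^22^{-\ell}$.

Now perform two independent runs of $A_\rho^{f'}$. By the same argument, their queries together with the inputs in $\rho$ are scattered with probability $1-O(L^22^{-\ell})$. In that case they are also runs of $A^f$. This has two consequences.

First, by Lemma 5.1,
$$\mathbf E\,\big|H(A^f)-H(A_\rho^{f'})\big|=O(tL^22^{-\ell}).\tag{10}$$

Second, let $\pi_x$ and $\pi'_x$ be the probabilities that $A^f$ and $A_\rho^{f'}$ query $x$. In the real experiment, given $f$ and $A$, the $K$ runs all miss $x$ with probability $(1-\pi_x)^K$. Counting the inputs outside $\rho$ that both new runs query, we get
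$$\mathbf E\sum_x(\pi'_x)^2\le\mathbf E\sum_x\pi_x^2(1-\pi_x)^K+O(tL^22^{-\ell})\le\frac tK+O(tL^22^{-\ell}).\tag{11}$$

Finally, fix $(A,\rho)$, which is independent of $f'$. The mean of $H(A_\rho^{f'})$ is then $h_{A_\rho}(\mu)$. By Lemma 5.1, adding a leaf that covers a set $U$ changes this entropy by at most $2t\sum_{x\in U}\pi'_x$. For a leaf of level $j$, the last sum has second moment at most $2^{-j}\sum_x(\pi'_x)^2+4^{-j}t^2$. So (3) gives
$$\mathrm{Var}\,H(A_\rho^{f'})\le4nt^2\Big(\mathbf E\sum_x(\pi'_x)^2+t^22^{-\ell}\Big).$$
Average over $(A,\rho)$, apply (11) and Cauchy–Schwarz, and add (10). This proves the second claim. ∎
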